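# Kernel Scores from One Exact Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the sample score of Zawadzki and Lahaie, honest sampling is only approximately optimal, and its expected payment only approximates the kernel score. We ask whether both approximations can be removed. The center announces a random seed and the agent reports a single point. For every Borel belief, the best response should be unique, should be distributed exactly as the belief, and should earn exactly the kernel score on average over the seed.

The answer depends on the smoothness of the kernel. On compact subsets of $\mathbb R^D$, such a rule exists, with bounded payments, for every stationary kernel whose spectral density is at least a positive constant times $(1+|w|)^{-D-1}$. This covers the Laplace kernel and the energy score in every dimension. No such rule exists if the feature map is Lipschitz along some arc, which excludes the Gaussian kernel on any domain containing a segment. The Gaussian becomes possible if ties are allowed, if the kernel may be slightly perturbed, or if all beliefs have Lebesgue densities. A range of intermediate smoothness remains open.

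## Introduction

A convenient way for an agent to communicate a complicated belief is to draw points from it. Zawadzki and Lahaie (2015) score such a report by applying the kernel score to its empirical measure. They prove that a large random sample earns nearly the kernel score of the belief, and is therefore nearly optimal. The optimal report, however, solves a deterministic quantization problem and need not behave like a sample. For the energy score it can leave the convex hull of the belief's support (Li 2026).

In this paper we ask which kernel scores can be paid *exactly*, through a report that is *exactly* a sample. The center may announce a random seed before the agent reports. One example is classical. On the line, the center can draw a uniform level and elicit the quantile at that level. The response is a draw from the belief, and the average payment is the continuous ranked probability score (Laio and Tamea 2007). This construction depends on the order of the line and on one particular kernel.

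Our central contribution is a pair of results showing that smoothness is the deciding issue, in any dimension. Stationary kernels that are spectrally at least as rough as the Laplace kernel can be paid with one exact sample, under strict incentives and with a payment bound that does not depend on the dimension (Thm. 2). Kernels whose feature map is Lipschitz along an arc cannot, even if the stakes are unbounded across seeds (Thm. 3). Thus the Laplace and Gaussian kernels, which are both universal, fall on opposite sides. For radial kernels with a smooth, rapidly decaying profile and a positive spectral density, the two results give a characterization: the profile must have nonzero slope at the origin (Cor. 1).

We also identify what the impossibility depends on. Every kernel with bounded random features can be paid if ties are allowed, and can be approximated uniformly under strict incentives (Thm. 1). If all beliefs have densities with respect to a fixed nonatomic measure, then any bounded Borel strictly proper score can be paid, though by a rule that relies on infinite precision (Prop. 1).

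Earlier exact results on scoring samples assume that the points really are independent draws. The fair scores of Ferro (2014) and the black-box proper losses of Frongillo, Kimpara, and Waggoner (2022) are of this kind, and the latter authors show that strict propriety then requires at least two draws. Wei et al. (2021) treat strategic sample reports and obtain approximate truthfulness. If only an outcome-independent fee is randomized, the finite version of our problem is related to whether linear demand can arise from discrete choice (Jaffe and Weyl 2010; Armstrong and Vickers 2015). The circular city of Salop (1979) is a standard positive example there. Our rules also use a circle, but they randomize the entire payment.

## Background

Let $\Omega$ be a compact metric space and $\mathcal P$ the set of all Borel probability measures on it. Except in Prop. 1, we do not require beliefs to have densities. A *kernel* is a bounded, Borel, positive semidefinite function $K$ on $\Omega\times\Omega$. For a finite signed measure $\nu$, write $\|\nu\|_K^2=\iint K\,d\nu\,d\nu$. The squared distance between the features of $x$ and $y$ is
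$$d_K(x,y)=K(x,x)+K(y,y)-2K(x,y).$$

**Def. 1** (Kernel score)**.** *For $P\in\mathcal P$,*
$$S_K(P,\omega)=\mathbb E_{x\sim P}K(x,\omega)-\tfrac12\|P\|_K^2 .$$

A measure in the second argument of a score denotes an expectation over the outcome. We have $S_K(P,P)-S_K(Q,P)=\frac12\|P-Q\|_K^2$, so the kernel score is proper (Gneiting and Raftery 2007).

A *seeded rule* is a jointly Borel function $S_\xi(x,\omega)$ that is bounded for each value of a random seed $\xi$. The seed is independent of the outcome. The agent sees $\xi$, reports $x\in\Omega$, and receives $S_\xi(x,\omega)$.

**Def. 2** (Exact rule)**.** *A seeded rule is* weakly exact *if for each $P\in\mathcal P$ there is a report $X_P$, depending on the seed and possibly on private randomness, that has law $P$ and almost surely maximizes $S_\xi(\cdot,P)$. It is* exact *if this maximizer is also almost surely unique. It* pays *$K$ if $S_\xi(X_P,\omega)$ is integrable and, for some function $b$,*
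$$\mathbb E\,S_\xi(X_P,\omega)=S_K(P,\omega)+b(\omega)\qquad\text{for all }P,\omega .$$

The center can subtract $b$ without affecting incentives. Adding $a(x)+a(y)$ to $K(x,y)$ changes only $b$, and we call two such kernels *equivalent*. To collect $m$ independent samples for the same expected payment, the center can run $m$ independent copies of a rule and average them.

Rules can be scaled and mixed. Suppose that one of a measurable family of uniformly bounded (weakly) exact rules is drawn at random, and that the draw is included in the seed. The result is (weakly) exact and pays the average kernel.

We use three standard facts (Kechris 1995). A standard Borel space has a Borel injection into any uncountable one. A Borel injection has a Borel image and inverse. A nonatomic standard Borel probability space is isomorphic to $[0,1)$ with Lebesgue measure.

## Theory

We first build rules from threshold bets, then match rough kernels exactly, and finally prove the impossibility result.

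### Bets Settled by a Sample

The score of a rank-one kernel $g(x)g(y)$ is an average of bets on whether the mean of $g$ exceeds a threshold (Savage 1971; Ehm et al. 2016). We show that a suitably coupled sample always lands on the correct side of such a bet.

Write $\operatorname{fr}$ for the fractional part, and put $g_c(z)=\operatorname{fr}(z-c)$ for $c\in[0,1)$. Up to a half turn, the coupling below is the optimal transport map from the uniform measure on a circle (Delon, Salomon, and Sobolevski 2010; Bonet et al. 2023).

**Lem. 1.** *Let $P$ be a probability measure on $[0,1)$ with distribution function $F$ and mean $\bar z$. Let $t$ be uniform on $[0,1)$, and let $Y=F^{-1}(\operatorname{fr}(t-\bar z))$. Then $Y\sim P$. For each $c$, almost surely $g_c(Y)-g_c(t)$ and $\mathbb E_Pg_c-g_c(t)$ are nonzero and have the same sign.*

*Proof.* The variable $V=\operatorname{fr}(t-\bar z)$ is uniform, so $Y\sim P$.

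First let $c=0$. If $t>\bar z$, then $\bar z\ge t(1-F(t-))$ gives
$$0<V=t-\bar z\le tF(t-)<F(t-),$$
so $Y<t$. If $0<t<\bar z$, then $F(t)<1$, and $\bar z\le tF(t)+1-F(t)$ gives
$$V=1+t-\bar z\ge F(t)+t(1-F(t))>F(t),$$
so $Y>t$.

For general $c$, let $P'$ be the image of $P$ under $g_c$. Its mean is $\bar z-c+F(c-)$, so the construction applied to $P'$ and $g_c(t)$ uses the level $\operatorname{fr}(V-F(c-))$. The map
$$v\mapsto g_c\big(F^{-1}(\operatorname{fr}(v+F(c-)))\big)$$
is nondecreasing off a finite set and sends the uniform law to $P'$. It therefore agrees almost everywhere with the quantile function of $P'$. Hence the construction returns $g_c(Y)$, and the first case applies. □

**Def. 3** (Circle rule)**.** *Take a Borel map $f:\Omega\to[0,1)$, a countable set of cuts $\mathcal C\subset[0,1)$, and summable stakes $\lambda_c>0$. With a uniform seed $t$, the* circle rule *is*
$$S_t(x,\omega)=\sum_{c\in\mathcal C}\lambda_c\,\mathbb I\big[g_c(f(x))>g_c(t)\big]\,\big(g_c(f(\omega))-g_c(t)\big).$$

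**Lem. 2.** *The circle rule is weakly exact, is bounded in absolute value by $\sum_c\lambda_c$, and pays $\sum_c\lambda_c\,g_c(f(x))\,g_c(f(y))$. It is exact if $f$ is injective, $0\in\mathcal C$, and $\mathcal C$ meets $(y,y']$ whenever $y<y'$ lie in $f(\Omega)$.*

*Proof.* Apply Lem. 1 to the image of $P$ under $f$, and draw $X_P$ from the conditional law of $P$ given $f=Y$. Then $X_P\sim P$. Almost surely no bet has expected value zero, and $X_P$ accepts exactly the bets with positive expected value. It is therefore optimal, and every optimal report accepts the same bets.

Put $u=g_c\circ f$ and $\bar u=\mathbb E_Pu$. Since $g_c(t)$ is uniform, bet $c$ pays on average
$$\lambda_c\int_0^{\bar u}(u(\omega)-\tau)\,d\tau=\lambda_c\big(\bar u\,u(\omega)-\tfrac12\bar u^2\big).$$
This is the score of the kernel $\lambda_cu(x)u(y)$.

For uniqueness, let $y<y'$ lie in $f(\Omega)$. If $y\le t<y'$, the two values answer bet $0$ differently. Otherwise any cut $c\in(y,y']$ satisfies $g_c(y')\le g_c(t)<g_c(y)$, so they answer bet $c$ differently. □

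Say that $K$ has *features bounded by $H$* if $K(x,y)=\mathbb E\,h(x)h(y)$ for a jointly Borel random function $h$ with $|h|\le H$. All kernels on finite spaces have bounded features. So do all continuous stationary kernels on $\mathbb R^D$, with $H^2=2K(x,x)$ (Rahimi and Recht 2007).

**Thm. 1.** *Let $K$ have features bounded by $H>0$.*

1. *A weakly exact rule bounded by $16H^2$ pays $K$.*
2. *For each $\epsilon>0$, an exact rule bounded by $16H^2+\epsilon$ pays a kernel uniformly within $\epsilon$ of $K$.*
3. *If $\Omega$ is finite, an exact rule pays $K$ if and only if $S_K$ is strictly proper.*

*Proof.* (1) Draw $h$ and use the circle rule with $f=(h+2H)/(4H)$, $\mathcal C=\{0\}$ and $\lambda_0=16H^2$. Its kernel is equivalent to $h(x)h(y)$.

(2) Fix a Borel injection $\iota:\Omega\to[0,1)$ and $0<\delta<H$. Replace $h$ by $\delta\lfloor h/\delta\rfloor+\delta\iota$, which is injective and within $\delta$ of $h$. Add all nonzero rational cuts, with total stake $\delta$. By Lem. 2 the rule is exact, and it pays a kernel within $(3H+1)\delta$ of $K$.

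(3) Identify a kernel, up to equivalence, with its quadratic form on vectors that sum to zero. The forms paid by bounded exact rules make up a convex set, which by (2) is dense in the positive semidefinite cone. A dense convex subset of this finite-dimensional cone contains its interior, and the interior consists of the strictly proper kernels. Conversely, under an exact rule $P\ne Q$ implies $X_P\ne X_Q$ with positive probability. Uniqueness then gives $S_K(Q,P)<S_K(P,P)$. □

### Rough Kernels

The extra cuts that make the best response unique also distort the kernel. To cancel the distortion we must control it at every frequency. We do this first on the torus $\mathbb T^D$, identified with $[0,1)^D$.

For $j\in\mathbb Z^D$ and a random bounded function $u$ with Fourier coefficients $\hat u$, define
$$\alpha(j)=\prod_{i=1}^D\frac1{1+j_i^2},\qquad \|u\|_*^2=\sup_j\frac{\mathbb E|\hat u(j)|^2}{\alpha(j)}.$$
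This satisfies the triangle inequality, and it is multiplicative over independent functions of separate coordinates. The indicator of any random axis-parallel box has norm at most $1$.

**Lem. 3.** *For each nonzero $k\in\mathbb Z^D$ and $\epsilon>0$, an exact rule on $\mathbb T^D$ bounded by $19$ pays a kernel $\sum_{j\ne0}a_k(j)\cos(2\pi j\cdot(x-y))$, where $a_k$ is even and*
$$\big|a_k(j)-\tfrac12\mathbb I[j=\pm k]\big|\le\epsilon\,\alpha(j).$$

*Proof.* We first approximate $h(z)=\cos(2\pi k\cdot z)$ by a random step function. In one coordinate, draw independent uniform points $t_i$ in the intervals $I_i=[i/N,(i+1)/N)$. Let $R$ round $z\in I_i$ down to $i/N$ if $z<t_i$, and up to $(i+1)/N$ otherwise.

For smooth periodic $\psi$, the function $\psi\circ R-\psi$ is uniformly $O(1/N)$. Its distributional derivative is the sum of the independent measures
$$\big(\psi(\tfrac{i+1}N)-\psi(\tfrac iN)\big)\delta_{t_i}-\psi'(z)\,\mathbb I[z\in I_i]\,dz .$$
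Each has total variation $O(1/N)$, and its mean has total variation $O(1/N^2)$. Every Fourier coefficient of the sum therefore has second moment $O(1/N)$, uniformly in the frequency. Hence $\|\psi\circ R-\psi\|_*=O(N^{-1/2})$.

Now round all $D$ coordinates independently, and again call the map $R$. The function $h$ is the average of two products of one-dimensional exponentials. Expanding the products gives $\|h\circ R-h\|_*\to0$ as $N\to\infty$.

Next we make the step function injective. Let $\beta_1(z),\beta_2(z),\dots$ list the binary digits of the coordinates of $z$. Each is the indicator of a finite union of boxes. Put $\iota=\sum_n\eta_n\beta_n$, with positive weights satisfying $\eta_1\le\frac12$, $\eta_{n+1}\le\eta_n/3$ and $\sum_n\eta_n\|\beta_n\|_*<\infty$. Then $\iota$ is an injection into $[0,1)$ that orders points lexicographically by their digits, and $\|\iota\|_*<\infty$.

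The values of $h\circ R$ lie in a fixed finite set $W$. For $\delta\in(0,1)$ smaller than every gap in $W$, the map
$$f=(1+h\circ R+\delta\iota)/3$$
is an injection into $[0,1)$. Let $\mathcal C$ consist of $0$ and all numbers
$$c=\Big(1+v+\delta\sum_{n\le l}\eta_nb_n\Big)\Big/3,\qquad v\in W,\quad l\ge0,\quad b\in\{0,1\}^l .$$
Each value of $f$ is a nondecreasing limit of cuts, so the conditions of Lem. 2 hold.

Whether $f(z)<c$ depends only on $R(z)$ and the first $l$ digits. Thus $\{f<c\}$ is a disjoint union of boxes, whose number is bounded independently of the rounding. It follows that $g_c\circ f=f-c+\mathbb I[f<c]$ has finite norm. Set $\lambda_0=18$, and choose the other stakes so that
$$\sum_{c\ne0}\lambda_c\le1,\qquad\sum_{c\ne0}\lambda_c\|g_c\circ f\|_*^2\le\epsilon/2 .$$

Use the circle rule for a uniformly random translate of $f$. After averaging over the translation and the rounding, its kernel has the even coefficients
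$$a_k(j)=\sum_c\lambda_c\,\mathbb E\big|\widehat{g_c\circ f}(j)\big|^2 .$$
The nonzero cuts contribute at most $\epsilon\alpha(j)/2$. Put $e=h\circ R-h+\delta\iota$. For $j\neq0$, the cut $0$ contributes $2\,\mathbb E|\hat h(j)+\hat e(j)|^2$. This differs from $\frac12\mathbb I[j=\pm k]$ by at most
$$2\big(\|e\|_*^2+\alpha(k)^{-1/2}\|e\|_*\big)\,\alpha(j).$$
Taking $N$ large and then $\delta$ small makes this at most $\epsilon\alpha(j)/2$. □

**Lem. 4.** *Let $a$ be an even sequence on $\mathbb Z^D\setminus\{0\}$ with finite sum $|a|$, and suppose $a\ge\gamma\alpha$ for some $\gamma>0$. Then an exact rule on $\mathbb T^D$ bounded by $29|a|$ pays $\sum_ja(j)\cos(2\pi j\cdot(x-y))$. For fixed $\gamma$, the rule can be chosen measurably in $a$.*

*Proof.* Take the rules of Lem. 3 with $\epsilon=1/\lceil3|a|/\gamma\rceil$. On even sequences with the norm $\sup_k|q(k)|/a(k)$, define
$$(Tq)(j)=\sum_{k\ne0}q(k)\big(a_k(j)-\tfrac12\mathbb I[j=\pm k]\big).$$
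The operator $T$ has norm at most $\epsilon|a|/\gamma\le\frac13$. Hence $q=\sum_{n\ge0}(-T)^na$ satisfies $a/2\le q\le3a/2$ and $q+Tq=a$. The last equation says that $\sum_kq(k)a_k=a$.

Draw $k$ with probability $q(k)/|q|$ and use its rule scaled by $|q|$. Payments are bounded by $19\cdot\frac32|a|$. Only countably many rules from Lem. 3 are involved, and $q$ is a measurable function of $a$. □

**Thm. 2.** *Let $\Omega\subset\mathbb R^D$ be compact, and let*
$$K(x,y)=\int\cos(2\pi w\cdot(x-y))\,s(w)\,dw,$$
*where $s$ is even, integrable, and satisfies $s(w)\ge\gamma(1+|w|)^{-D-1}$ for some $\gamma>0$. Then an exact rule bounded by $29\kappa$ pays $K$, where $\kappa=K(x,x)$.*

*Proof.* After rescaling, assume that $\Omega$ has diameter less than $1$. Let $M=\ell O$, where $O$ is a uniformly random orthogonal matrix and $\ell$ is independent with density $D\ell^{D-1}$ on $(0,1)$. The map $x\mapsto Mx \bmod\mathbb Z^D$ is injective on $\Omega$, so an exact rule on the torus pulls back to an exact rule on $\Omega$.

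For $k\ne0$, the vector $M^\top k$ is uniform in the ball of radius $|k|$. With $v_D$ the volume of the unit ball, the measure $\mathbb E\sum_{k\ne0}\alpha(k)\delta_{M^\top k}$ therefore has density
$$s_0(w)=\sum_{|k|>|w|}\frac{\alpha(k)}{v_D|k|^D}>0 .$$
If $|k|>|w|$, some coordinate of $k$ exceeds $|w|/\sqrt D$ in absolute value. Hence $\sum_{|k|>|w|}\alpha(k)=O(1/(1+|w|))$, and $s_0(w)=O((1+|w|)^{-D-1})$. Thus $s/s_0$ is bounded below by a positive constant.

Put
$$a_M(k)=\alpha(k)\,\frac{s(M^\top k)}{s_0(M^\top k)} .$$
By the definition of $s_0$,
$$\mathbb E\sum_{k\ne0}a_M(k)\cos\big(2\pi k\cdot M(x-y)\big)=K(x,y).$$
In particular $\mathbb E|a_M|=\kappa$, so Lem. 4 applies to $a_M$ almost surely. Draw $M$ from its law reweighted by $|a_M|/\kappa$, and use the pulled-back rule for $a_M$ scaled by $\kappa/|a_M|$. This mixture is exact, pays $K$, and is bounded by $29\kappa$. □

### Smooth Kernels

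Fix an exact rule and let
$$L(x,y)=S_\xi(y,y)-S_\xi(x,y)$$
be the random loss from reporting $x$ when the outcome is $y$. The unique best response to $\delta_y$ is $y$, so $L(x,y)>0$ almost surely when $x\ne y$. If the rule pays $K$, then $\mathbb EL(x,y)=\frac12d_K(x,y)$.

For distinct points $a,j,k$, define $\rho_j=L(a,j)/L(j,a)$, define $\rho_k$ likewise, and set
$$r=\max\left\{\frac{L(a,j)+L(a,k)-L(j,k)}{L(j,a)},\ \frac{L(a,j)+L(a,k)-L(k,j)}{L(k,a)}\right\},$$
$$\Gamma(a;j,k)=\rho_j+\rho_k-r .$$
Exactness forces each of $\rho_j$, $\rho_k$ and $r$ to have infinite mean. The key observation is that $\Gamma$ is nevertheless integrable.

**Lem. 5.** *Under an exact rule, for $a\ne k$ and any $x$, almost surely*
$$L(x,k)\ge L(a,k)\left(1-\frac{L(x,a)}{L(k,a)}\right).\tag{1}$$
*For distinct $a,j,k$, we have $\Gamma(a;j,k)\ge0$ almost surely and $\mathbb E\,\Gamma(a;j,k)\le2\log2$.*

*Proof.* The best response to a belief proportional to $\delta_a+q\delta_k$ is almost surely $a$ or $k$. Hence
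$$L(x,a)+qL(x,k)\ge\min\{qL(a,k),\,L(k,a)\}$$
for all rational $q>0$, and by continuity for all $q>0$. Taking $q=L(k,a)/L(a,k)$ gives (1).

With $x=j$, inequality (1) reads $L(a,k)-L(j,k)\le\rho_kL(j,a)$. This and its symmetric counterpart give $r\le\rho_j+\rho_k$.

Under a belief proportional to $s\delta_a+\delta_j$, the report is $a$ exactly when $\rho_j<s$, up to a null event. Under a belief proportional to $s\delta_a+\delta_j+\delta_k$, it is $a$ exactly when $r<s$. Exactness therefore gives, for all $s>0$,
$$\Pr[\rho_j\ge s]=\Pr[\rho_k\ge s]=\frac1{s+1},\qquad\Pr[r\ge s]=\frac2{s+2}.$$
Truncation at a level $B$ is subadditive, so integrating these tails yields
$$\mathbb E\big[\min(\rho_j+\rho_k,B)-\min(r,B)\big]\le2\log(1+B)-2\log(1+B/2)\le2\log2 .$$
The integrand is nonnegative. Let $B\to\infty$ and apply Fatou's lemma. □

The next lemma transfers regularity from the kernel to the realized payments.

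**Lem. 6.** *Suppose an exact rule pays $K$. Fix $x,x'\in\Omega$ and put $v(\omega)=S_\xi(x,\omega)-S_\xi(x',\omega)$. Then*
$$\mathbb E|v(y)-v(y')|\le\sqrt{d_K(x,x')\,d_K(y,y')}.$$

*Proof.* Let $A=\{x,x',y,y'\}$. On the affine hull of the beliefs supported in $A$, define the random convex function $V(p)=\max_{z\in A}S_\xi(z,p)$. Its coefficients are integrable, because $X_{\delta_z}=z$. For a belief $p$ on $A$ the best response lies in $A$, so $\mathbb EV(p)$ equals $\frac12\|p\|_K^2$ plus a linear term.

Take a smooth probability density $\chi$ with compact support in the relative interior of the simplex. For $0<\eta<1$, set
$$V_\eta(p)=\int V\big((1-\eta)p+\eta p'\big)\,\chi(p')\,dp' .$$
This function is smooth and convex. Differentiating under the expectation shows that its Hessian $H_p$ satisfies $\mathbb EH_p(\nu,\nu)=(1-\eta)^2\|\nu\|_K^2$, for every belief $p$ on $A$ and every $\nu$ on $A$ of total mass zero.

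Let $\nu=\delta_y-\delta_{y'}$ and $\Delta=\delta_x-\delta_{x'}$. The Cauchy–Schwarz inequality, applied to $H_p$ and then to the expectation, gives
$$\mathbb E\big|\partial_\nu V_\eta(\delta_x)-\partial_\nu V_\eta(\delta_{x'})\big|\le\int_0^1\mathbb E\big|H_{\delta_{x'}+s\Delta}(\nu,\Delta)\big|\,ds\le\|\nu\|_K\|\Delta\|_K .$$
By uniqueness, $V$ almost surely equals $S_\xi(x,\cdot)$ near $\delta_x$ and $S_\xi(x',\cdot)$ near $\delta_{x'}$. The difference on the left therefore tends to $v(y)-v(y')$ as $\eta\to0$. Fatou's lemma finishes the proof. □

**Thm. 3.** *Suppose there are a continuous injection $\zeta:[0,1]\to\Omega$ and a constant $C$ such that $d_K(\zeta(x),\zeta(y))\le C|x-y|^2$ for all $x,y$. Then no exact rule pays $K$.*

*Proof.* Suppose one does, and identify the arc with $[0,1]$. The argument uses only countably many points, all chosen deterministically. We may therefore assume that (1) and the positivity of $L$ hold at all of them.

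For a dyadic rational $j\in(0,1)$, let $J$ be the set of dyadic rationals in $[j,1]$. Call a point $a$ *separated* if $\inf_{y\in J}L(a,y)>0$. This property depends on the seed. The point $j$ is never separated, since $L(j,j)=0$. We show that $0$ is separated with positive probability, and that separation propagates from $0$ to $j$.

*Choice of $j$.* Put $v(y)=S_\xi(1,y)-S_\xi(0,y)$. Then $L(0,y)\ge v(y)$ and $v(1)=L(0,1)>0$. By Lem. 6 and monotone convergence over dyadic partitions, the total variation of $v$ on $J$ has mean at most $C(1-j)$. For $j$ close enough to $1$, this variation is less than $v(1)/2$ with positive probability. On that event $0$ is separated. Fix such a $j$.

*If $a<j$ is separated, then $L(\cdot,a)$ is constant on $J$.* Let $\sigma=\inf_{y\in J}L(a,y)$. For $y,y'\in J$, inequality (1) gives
$$L(y',a)\ge L(y,a)\big(1-L(y',y)/\sigma\big).$$
Let $\Sigma_n$ be the sum of $L$ over all ordered pairs of adjacent points in the grid of mesh $2^{-n}$. Since $\mathbb E\Sigma_n\le C2^{-n}$, we have $\Sigma_n\to0$ almost surely. For large $n$, chaining the inequality along the grid gives $L(y',a)\ge L(y,a)(1-\Sigma_n/\sigma)$. Let $n\to\infty$, and then exchange $y$ and $y'$.

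*One step of propagation.* Write $\Gamma(a)=\Gamma(a;j,1)$ and $\theta=\min\{L(j,1),L(1,j)\}>0$. If $a<j$ is separated, the previous step and the definition of $\Gamma$ give $\Gamma(a)=\theta/L(y,a)$ for every $y\in J$. Inequality (1) then becomes
$$L(x,y)\ge L(a,y)\big(1-L(x,a)\Gamma(a)/\theta\big)\qquad(y\in J).$$
Consequently,
$$a<j\text{ is separated and }L(x,a)\,\Gamma(a)<\theta\quad\Longrightarrow\quad x\text{ is separated.}\tag{2}$$

*A chain from $0$ to $j$.* Let $\psi_N(a)=\mathbb E\big[\Gamma(a)\,\mathbb I[\Gamma(a)>\sqrt N]\big]$. By Lem. 5 and dominated convergence, $\int_0^j\psi_N\to0$. Divide $(0,j)$ into $N$ equal open intervals. In the $i$th, choose a point $a_i$ at which $\psi_N$ is at most its average over that interval. Put $a_0=0$ and $a_{N+1}=j$. Then
$$\mathbb E\max_{0\le i\le N}\Gamma(a_i)\le2\log2+\sqrt N+\frac Nj\int_0^j\psi_N=o(N).$$
Consecutive points are at most $2/N$ apart, so
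$$\mathbb E\max_{0\le i\le N}L(a_{i+1},a_i)\le\frac C2\sum_i(a_{i+1}-a_i)^2\le\frac CN .$$
It follows that $\max_iL(a_{i+1},a_i)\Gamma(a_i)\to0$ in probability. For large $N$, with positive probability $0$ is separated and this maximum is below $\theta$. Repeated use of (2) then shows that $j$ is separated, a contradiction. □

### Beliefs with Densities

The proof of Thm. 3 uses finitely supported beliefs, and the theorem fails if only densities are allowed. An exact sample can then carry a description of the entire belief. The idea of hiding a message in a sample comes from steganography (Hopper, Langford, and von Ahn 2002).

We use the Poisson representation of Li and El Gamal (2018). Let $z_i$ be independent and uniform on $[0,1)$, and let $T_i$ be the arrival times of an independent unit-rate Poisson process. For any density $p$, the ratio $T_i/p(z_i)$ almost surely has a unique minimizer $I$, and $z_I$ has density $p$.

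**Prop. 1.** *Let $\mathcal P_\nu$ be the beliefs with densities with respect to a nonatomic probability measure $\nu$. Let $S$ be a bounded Borel scoring rule that is strictly proper on $\mathcal P_\nu$. Then some seeded rule is exact on $\mathcal P_\nu$ and satisfies $S_\xi(X_P,\omega)=S(P,\omega)$.*

*Proof.* Identify $(\Omega,\nu)$ with $[0,1)$ and Lebesgue measure. Choose densities that are jointly Borel in the belief and the point, as limits of dyadic averages. Let $Z$ be the set of numbers whose base-4 digits are all $0$ or $1$, and fix a Borel injection $z:\mathcal P_\nu\to Z$.

The seed consists of the times $T_i$ and independent uniform points $t_i$. For a belief $P$, apply the Poisson representation to $z_i=\operatorname{fr}(t_i+z(P))$ and set $X_P=z_I$. Take $I=1$ if there is no unique minimizer. Then $X_P\sim P$.

The set $Z-Z$ is null, since it is covered by $3^n$ intervals of length $4^{-n}$. So, after discarding a null set of seeds, the translates $t_i+Z$ are disjoint modulo $1$, and $P\mapsto X_P$ is injective. Pay $S(Q,\omega)$ for the report $X_Q$, and pay $\inf S-1$ for a report not of this form. Strict propriety makes $X_P$ the unique best response to $P$. □

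## Examples

In this section $\Omega\subset\mathbb R^D$ is compact and contains a line segment. For a standard class of radial kernels, Thms. 2 and 3 leave no gap.

**Cor. 1.** *Let $K(x,y)=\psi(|x-y|)$. Suppose that $\psi$ is smooth on $[0,\infty)$, that $\psi$ and its derivatives decay faster than every power, and that the spectral density $s$ is everywhere positive. Then an exact rule pays $K$ if and only if $\psi'(0)\ne0$.*

*Proof.* If $\psi'(0)=0$, then $d_K(x,y)=O(|x-y|^2)$ and Thm. 3 applies.

Otherwise, solve a Vandermonde system to choose $b_1,\dots,b_{D+3}$ such that $\psi(r)-\sum_lb_le^{-lr}$ vanishes to order $D+3$ at $0$. As a radial function on $\mathbb R^D$, this remainder has $D+2$ continuous integrable derivatives, so its Fourier transform is $O(|w|^{-D-2})$.

The transform of $e^{-l|z|}$ is $c_D\,l\,(l^2+4\pi^2|w|^2)^{-(D+1)/2}$, and $\sum_llb_l=-\psi'(0)$. Hence $|w|^{D+1}s(w)$ tends to a nonzero limit. Since $s$ is continuous and positive, Thm. 2 applies. □

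The energy score is the kernel score associated with $-|x-y|$, and it is also covered by Thm. 2. Let $B$ be the diameter of $\Omega$. Put $k(r)=B+1-|r|$ for $|r|\le B$, and $k(r)=e^{B-|r|}$ otherwise. Integration by parts gives
$$\hat k(u)=\int k(r)e^{-iur}dr=\frac2{u^2}\left(1-\operatorname{Re}\frac{e^{iuB}}{1-iu}\right)\ge\frac1{1+u^2}.$$
Average $k(\vartheta\cdot(x-y))$ over unit vectors $\vartheta$. On $\Omega$, the result is a constant minus a positive multiple of $|x-y|$. Its spectral density is proportional to $\hat k(2\pi|w|)/|w|^{D-1}$, which is integrable and satisfies the required lower bound.

The Matérn kernel of order $\nu$ has spectral density comparable to $(1+|w|)^{-D-2\nu}$, and it is twice continuously differentiable when $\nu>1$. We obtain the following picture.

| Kernel | Paid by an exact rule? |
|---|---|
| Laplace, energy, Matérn with $\nu\le\frac12$ | Yes |
| Gaussian plus any positive multiple of Laplace | Yes |
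| Gaussian, rational quadratic, Matérn with $\nu>1$ | No |
| Matérn with $\frac12<\nu\le1$ | Not settled here |

## Discussion

For the kernels of Thm. 2, one reported point gives the agent the same expected payments as a full report of its belief. An agent who believes $P$ but acts on $Q$ loses exactly $\frac12\|P-Q\|_K^2$ in expectation. The cost is that realized payments can be discontinuous in the outcome, and the stakes that distinguish nearby reports can be very small. It would be useful to know how large those stakes can be made for a given kernel.

Two questions remain open. The first concerns kernels between the two regimes, such as those with $d_K(x,y)$ of order $|x-y|^p$ for $1<p<2$. The last step in the proof of Thm. 3 multiplies a term of order $o(N)$ by one of order $1/N$, so it does not extend to these kernels. The second concerns reports with several points. Our constructions extend by independent repetition, but Thm. 3 is proved only for single-point rules. We do not know whether a rule that scores two points jointly can pay the Gaussian score while making independent sampling the unique best response to every Borel belief.
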